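\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{gadget}{Gadget}
\newtheorem{property}{Property}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\DLex}{\mbox{\sc DoubleLex}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\Ex}{\mathbf{E}}

\title{Randomized Symmetry Breaking in Square 0/1 Matrix Models\\
with Quasi-Polynomial Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row and column symmetry is usually tackled by ordering the rows and columns
lexicographically. This is NP-hard to propagate and can leave factorially
many members of a symmetry class. We give a randomized constraint that does
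much better on both counts. On an $n$ by $n$ matrix of 0/1 variables, it
leaves $O(n^2)$ members of each class in expectation, whatever automorphisms
the class has. With probability at least $1-2^{-n^2}$, it leaves a member of
every class, and domain consistency can be enforced on it from every partial
assignment in time $2^{O(\log^3 n)}$. The same holds, with the number of
variables in place of $n^2$, for graphs, for hypergraphs of fixed rank, and
for 0/1 matrices of any fixed dimension with equal sides.
\end{abstract}

\section{Introduction}

We ask three things of a symmetry breaking constraint. It should keep a member
of every symmetry class, it should keep few, and a solver should be able to
prune all the values that it excludes. When only the rows of a matrix are
interchangeable, a chain of lexicographical ordering constraints achieves all
three \cite{lexchain}. When the columns are interchangeable too, the standard
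methods do not. The lex-leader constraint \cite{cglr} keeps exactly one member
of each class but is NP-hard even to check \cite{bhhw}. The $\DLex$ constraint
\cite{flener} breaks only the generators that swap neighbouring rows or
columns, and is easy to check. However, Katsirelos, Narodytska and Walsh
proved that enforcing domain consistency on it is NP-hard, already for 0/1
variables \cite{knw09}. They later showed that it can leave $n!$ symmetric
solutions in a $2n$ by $2n$ matrix \cite{knw10}.

Other choices of representatives have been studied. Complete propagation is
polynomial in special cases such as all-different matrices and matrix models
of functions \cite{knw10}. For graphs, Codish {\it et al.} compute compact
partial constraints that leave few solutions per class on average, for up to
25 vertices \cite{cjs}. The closest general result is due to Anders {\it et
al.} \cite{abr}. They derive from Babai's canonical forms \cite{babai19} a
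circuit of quasi-polynomial size that breaks all symmetry. They also show that
generating a complete predicate in polynomial time would place graph
isomorphism in coNP. Their circuit checks complete assignments. It does not
tell us whether a partial assignment can be extended, and $\DLex$ shows how
far apart these two tasks can be.

In this paper we ask whether pruning must be exponentially hard once nearly
all row and column symmetry is broken. For square 0/1 matrices, and with the
remaining symmetry measured in expectation, the answer is no. We construct a
random constraint on an $n$ by $n$ matrix that keeps $O(n^2)$ members of each
class in expectation, out of as many as $(n!)^2$. With overwhelming
probability, it keeps a member of every class and can be made domain
consistent in time $2^{O(\log^3 n)}$. The propagator is then correct on all
partial assignments at once, so any branching heuristic may be used. A
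propagator of this speed for $\DLex$ would solve every problem in NP in
quasi-polynomial time.

The proof covers 0/1 models of fixed dimension with a fixed number of fully
interchangeable index sets. If there are $N$ variables and the sizes of the
index sets differ by a factor $\rho$, the time is $2^{O(\rho\log^3 N)}$. Two
limitations should be kept in mind. The constraint is not complete: the bound
on survivors holds for each class in expectation, and we do not claim that one
draw meets it for all classes simultaneously. The result is also a statement
about complexity, and we do not propose the propagator for practical use.

Several ingredients are classical. We weight cycle types as Dixon and Wilf do
to sample unlabelled graphs \cite{dw}. We thin sets of solutions with random
parity constraints \cite{vv,gss}. The propagator follows the idea of
sequential decoding of a random tree code \cite{woz}. The main work is to
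write the cycle type of an automorphism into the positions of the rows and
columns, so that it can be decoded from a partial assignment, while keeping
control of the number of survivors in every class.

\section{Background}

\paragraph{Constraint satisfaction problem.}
All our variables are 0/1, and we call them \emph{cells}. A partial assignment
fixes some cells and leaves the others \emph{free}. We identify a constraint
with its set of solutions. Enforcing domain consistency ($DC$) means removing
exactly those values that occur in no solution extending the current partial
assignment. With $N$ cells, this reduces to $2N$ tests of whether a partial
assignment extends to a solution.

\paragraph{Symmetry in matrix models.}
A \emph{0/1 matrix model} has disjoint ordered index sets $V_1,\ldots,V_r$
with union $V$. The group $G=\Sym(V_1)\times\cdots\times\Sym(V_r)$ acts on the
cells by renaming indices. Each cell $c$ has a set $\ind(c)\subseteq V$ of at
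most $d$ indices. We require that $\ind(gc)=g\,\ind(c)$, and that $gc$ depends
only on the restriction of $g$ to $\ind(c)$ and is computable in polynomial
time. Row and column symmetry is the case $r=d=2$. Graphs have $r=1$ and
$d=2$. The 0/1 model of a Latin square, with interchangeable rows, columns and
symbols, has $r=d=3$.

We treat $r$ and $d$ as positive constants. We write $n=\max_s|V_s|$. The
\emph{aspect ratio} is $\rho=n/\min_s|V_s|$. The \emph{size} $N$ is the
maximum of the number of cells, $|V|$ and $3$.

The group acts on assignments by $(gx)(gc)=x(c)$. Its orbits are the
\emph{symmetry classes}, and $\Aut(x)=\{g\in G\mid gx=x\}$. A constraint is
\emph{sound} iff it has a solution in every class.

\paragraph{Tools.}
We use three known results. First, given generators of a permutation group on
$m$ points and a string on these points, generators of the stabilizer of the
string can be computed in time $2^{O(\log^3 m)}$. The algorithm is Babai's
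\cite{babai16} and the exponent is Helfgott's \cite{helfgott}. Applied to the
cells together with $V$, it gives $\Aut(x)$. Second, a strong generating set
can be computed in polynomial time and lets us sample a permutation group
uniformly \cite{seress}. Third, a random polynomial of degree less than $D$
over $\mathrm{GF}(2^a)$ is a \emph{$D$-wise independent} function on strings
of $a$ bits: its values at any $D$ points are independent and uniform
\cite{wc}. It can be drawn and evaluated in time polynomial in $a$ and $D$.

\section{Breaking symmetry at random}

To keep about one member of each class, we want to keep an assignment $x$ with
probability about $|\Aut(x)|/|G|$. Parity constraints are easy to propagate,
but they keep all assignments with the same probability.

\begin{example}
Post $\lceil\log_2 (n!)^2\rceil$ random affine equations over $\mathrm{GF}(2)$
on an $n$ by $n$ matrix. A class with no non-trivial automorphisms keeps about
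one member. The class of the permutation matrices has only $n!$ members, and
survives with probability at most $1/n!$.
\end{example}

We can correct this by also keeping assignments that exhibit an automorphism.
The right weights come from the counting argument behind Burnside's lemma, as
in \cite{dw}.

\begin{observation}
Let $\gamma$ range over representatives of the conjugacy classes of $G$, and
let $z(\gamma)$ be the order of its centralizer. For every symmetry class $O$,
\[
\sum_\gamma \frac{|\{x\in O\mid \gamma x=x\}|}{z(\gamma)}=1 .
\]
\end{observation}
\myproof
There are $|G|$ pairs $(g,x)$ with $x\in O$ and $gx=x$. Each $\gamma$ has
$|G|/z(\gamma)$ conjugates, and they all fix equally many members of $O$.
\myqed

\medskip
Since $\gamma x=x$ is a linear condition, this suggests a disjunction of
linear systems, one for each cycle type. Unfortunately there are
$2^{\Theta(\sqrt n)}$ cycle types. On the other hand, any conjugate of
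$\gamma$ serves equally well. We shall choose conjugates at random, so that the
fixed cells of a partial assignment rule out almost all of the systems. The
next example shows that this cannot be the whole solution.

\begin{example}
\label{ex:tags}
Leave $\lfloor\frac14\log_2 n\rfloor$ columns free and set all other cells to
$0$. There are far fewer than $\log_2|G|$ free cells. A completion can have
about $n^{1/4}$ groups of equal rows, of arbitrary sizes. The fixed cells say
nothing about the cycles on the rows, wherever these cycles are placed.
\end{example}

We shall sort the rows that differ in only a few columns, and decode the
cycles on the other rows. One matrix can contain rows of both kinds, so we
also need to divide them without counting a class too often.

\section{Pruning symmetric values}

\begin{theorem}
\label{t:main}
Fix $r$ and $d$. Given a 0/1 matrix model of size $N$ and aspect ratio $\rho$,
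a randomized algorithm builds in time $2^{O(\rho\log^3N)}$ a constraint $\Phi$
on its cells, and a propagator, such that:
\begin{enumerate}
\item[(a)] for every symmetry class $O$, the expected number of solutions of
$\Phi$ in $O$ is $O(N)$;
\item[(b)] with probability at least $1-2^{-N}$, $\Phi$ is sound and the
propagator enforces $DC$ on $\Phi$ from every partial assignment in time
$2^{O(\rho\log^3N)}$.
\end{enumerate}
\end{theorem}
\myproof
We use three gadgets. The first supports every partial assignment with many
free cells. For the others, we define weighted \emph{candidates} in each class
and group them by \emph{names}. The candidates with a given name are easy to
search. The second gadget permutes each candidate according to its name, so
that a partial assignment with few free cells is compatible with few names.
The third discards all but a few candidates of each class.

The parameters are
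\[
\begin{array}{lll}
\ell=\lceil\log_2N\rceil, & t=\lceil\log_2|G|\rceil\le rn\ell, &
k=\lceil 8dr\rho\ell\rceil,\\[2pt]
\beta=\alpha k\ell, & L=\alpha\ell+3, & \Lambda=8(d+1)kL,\\[2pt]
\multicolumn{2}{l}{Q=(dN+1)^{2k\ell}(N+1)^r,} & T=2^{\rho\ell^3}.
\end{array}
\]
Here $\alpha$ is an integer that depends only on $r$ and $d$, and is fixed
when we encode names. Note that $N$, $2^\beta$ and $Q$ are all $T^{O(1)}$.

\begin{gadget}
Draw $3N$ independent systems, each of $t$ uniformly random affine equations
over $\mathrm{GF}(2)$ in the cells. Let $\Phi_0$ be the union of their sets of
solutions.
\end{gadget}

\begin{property}
\label{p:free}
Each class contains at most $3N$ members of $\Phi_0$ in expectation. Except
with probability $2^{-2N}$, every partial assignment with more than $t$ free
cells extends to a member of $\Phi_0$.
\end{property}

A class has at most $2^t$ members, and each satisfies a given system with
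probability $2^{-t}$. On a given set of more than $t$ cells, the coefficients
of a system have rank $t$ with probability at least $1-2^t2^{-(t+1)}=1/2$. The
system is then solvable whatever values the other cells take. All $3N$ systems
fail with probability at most $2^{-3N}$, and there are at most $2^N$ sets of
cells.

\paragraph{Lines and twins.}
Let $c$ be a cell, $u\in\ind(c)\cap V_s$ and $B=\ind(c)\setminus\{u\}$. The
\emph{line} through $c$ in direction $u$ is the map $\lambda(v)=(u\,v)c$,
defined for $v\in V_s\setminus B$. We say that it runs \emph{along} $V_s$ and
has \emph{base} $B$. In an ordinary matrix, the lines are the rows and the
columns. The line through $\lambda(v)$ in direction $v$ is again $\lambda$.
Hence a cell lies on at most $d$ lines, and there are at most $dN$ lines. The
group acts on them by $(g\lambda)(gv)=g(\lambda(v))$, and $g\lambda$ depends
only on the restriction of $g$ to the base. We fix an order on the cells and
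an order on the lines.

A cycle of $g\in G$ on $V$ is \emph{long} if its length is at least $\Lambda$,
and \emph{short} otherwise. An index is long or short according to its cycle.
A set $J$ of lines is \emph{admissible} for $g$ if $gJ=J$, $|J|\le 2k\ell$,
and the bases of its lines contain only short indices. The lines in $J$ play
the part of the free columns in Example~\ref{ex:tags}. Put
\[
E_J=\{\lambda(v)\mid \lambda\in J,\ v\mbox{ long}\}.
\]
This set is invariant under $g$ and under all symmetries that move only long
indices. A cell of $E_J$ has exactly one long index, and the line through it
in that direction is in $J$. Consequently,
\begin{equation}
\label{e:out}
\lambda\notin J\mbox{ and }v\mbox{ long}\ \Longrightarrow\ \lambda(v)\notin E_J .
\end{equation}

Two long indices $u,v$ of the same index set are \emph{twins} in an assignment
$x$ if $x((u\,v)c)=x(c)$ for all $c\notin E_J$. This is an equivalence
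relation, since the symmetries that move only long indices and preserve $x$
outside $E_J$ form a group. If $g$ preserves $x$ outside $E_J$, it permutes
the twin classes. Twins remain twins when $J$ is enlarged.

Let $y$ be an assignment and $g\in\Aut(y)$. A \emph{marking} of $(y,g)$ is a
pair $(J,Z)$, where $J$ is admissible, $Z\subseteq V$, and each
$Z_s=Z\cap V_s$ is either empty or a $g$-invariant twin class. There are at
most $Q$ markings.

\paragraph{Configurations.}
We next put a marked pair into a standard form. Given $J$ and $Z$, the
\emph{tag cells} are the cells $\lambda(v)$ with $\lambda\in J$ and $v\in Z$.
All other cells form the \emph{core}. The \emph{tag} of $v\in Z_s$ is the
vector of the values $x(\lambda(v))$, where $\lambda$ ranges over the lines of
$J$ along $V_s$. A symmetry that preserves $J$ permutes the coordinates of
these vectors, and so acts on the possible tags.

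Let $\omega(a,m)$ be the fraction of the permutations of $m$ points in which
every cycle has length at least $\Lambda/a$. It can be computed from
$\omega(a,0)=1$ and
$m\,\omega(a,m)=\sum_{\Lambda/a\le i\le m}\omega(a,m-i)$. If $m\ge1$ and
$\omega(a,m)>0$, then the $m$-cycles are counted, so $\omega(a,m)\ge1/m$.

\begin{definition}
A \emph{configuration} is a tuple $(\gamma,Z,J,x)$, with $\gamma\in G$ and $x$
an assignment, that satisfies the following conditions.
\begin{enumerate}
\item[(i)] Each $Z_s$ is a final segment of $V_s$, and is empty or has size at
least $\Lambda$. The cycles of $\gamma$ are intervals, traversed in increasing
order. They divide $V_s\setminus Z_s$ into intervals of non-decreasing length.
They divide $Z_s$ into $\lfloor|Z_s|/\Lambda\rfloor$ intervals, all but the
last of length $\Lambda$.
\item[(ii)] $J$ is admissible for $\gamma$, and each non-empty $Z_s$ is a twin
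class in $x$.
\item[(iii)] $x(\gamma c)=x(c)$ for every core cell $c$.
\item[(iv)] The tags along each $Z_s$ are sorted in the following way. Take the
$\gamma$-orbits $\Omega$ of possible tags in the order of their
lexicographically least members. For each $\Omega$, every member of $\Omega$
appears $m_\Omega\ge0$ consecutive times, in lexicographic order. Moreover
$W=\prod_s\prod_\Omega\omega(|\Omega|,m_\Omega)$ is positive.
\end{enumerate}
Its \emph{mass} is $W/z$, where $z$ is the order of the centralizer of
$\gamma|_{V\setminus Z}$ in $\prod_s\Sym(V_s\setminus Z_s)$.
\end{definition}

The cycles of $\gamma$ on $Z$ are artificial, and depend only on the sizes
$|Z_s|$. The factor $W$ accounts for the real cycles, which we have forgotten.

A \emph{labelling} of a marking $(J,Z)$ of $(y,g)$ is an $h\in G$ such that
$(\gamma,hZ,hJ,hy)$ is a configuration for some $\gamma$ that agrees with
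$hgh^{-1}$ outside $hZ$. This $\gamma$ is unique. Consider the following
\emph{experiment} on $y$. Choose $g\in\Aut(y)$ uniformly. For every marking of
$(y,g)$, choose a labelling uniformly and output the resulting configuration.

\begin{property}
\label{p:mass}
Every marking has a labelling. If $x$ is in the class of $y$, then the
expected number of times that a configuration $(\gamma,Z,J,x)$ is output
equals its mass.
\end{property}

Suppose that (i) and (ii) hold and that $g'\in G$ agrees with $\gamma$ outside
$Z$. Then $\gamma^{-1}g'$ moves only indices of $Z$. It preserves $x$ outside
$E_J$ by (ii), and it fixes the core cells in $E_J$. So $g'$ preserves $x$ on
the core iff $\gamma$ does. On the tag cells we have
$g'(\lambda(v))=(\gamma\lambda)(g'v)$. Therefore
\begin{equation}
\label{e:fix}
g'x=x\iff\mbox{(iii) holds and }\tg(g'v)=\gamma\,\tg(v)\mbox{ for all }v\in Z .
\end{equation}
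The rule on tags in (\ref{e:fix}) forces all tags in an orbit $\Omega$ to
occur equally often, say $m_\Omega$ times. When they do, the number of
permutations of $Z$ that obey the rule is
$\tau=\prod_s\prod_\Omega(m_\Omega!)^{|\Omega|}$. Choose one of them at random.
Its $|\Omega|$th power is a uniformly random permutation of the indices that
carry a given tag of $\Omega$, independently for different orbits. Its cycle
lengths on the indices with tags in $\Omega$ are those of this permutation
multiplied by $|\Omega|$. Hence exactly $\tau W$ of the $\tau$ permutations
have only long cycles.

Now take a marking. There are $z$ ways to define $h$ outside $Z$ so that $g$
takes the form in (i). Each determines $hJ$, and leaves $\tau$ ways to order
$Z$ as in (iv). Condition (iii) follows from (\ref{e:fix}), and $W>0$ because
the cycles of $g$ on $Z$ are long. So the marking has $z\tau$ labellings, and
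we can sample them uniformly.

Conversely, take a configuration with $x$ in the class of $y$. There are
$|\Aut(y)|$ symmetries $h$ with $hy=x$. Each determines the marking, and by
(\ref{e:fix}) leaves $\tau W$ choices of $g'=hgh^{-1}$. Each such choice of
$g$ and labelling has probability $1/(|\Aut(y)|z\tau)$. The total is $W/z$.

\paragraph{Candidates.}
We run a greedy procedure on a configuration to collect evidence about its
long cycles. At first all long cycles of $\gamma$, including those in $Z$, are
\emph{fresh}. An index is fresh if its cycle is. The procedure produces
\emph{probes} in \emph{batches} of $2k$.

A pair $(\lambda,\{u,u'\})$ is \emph{eligible} if $\lambda\notin J$, the line
$\lambda$ has not been used in the current batch, and $u,u'$ are distinct
fresh indices in its domain. Take the first eligible pair, in a fixed order,
for which $x(\lambda(u))\ne x(\lambda(u'))$. Record the probe
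$(\lambda,u,u')$, oriented so that $x(\lambda(u))=0$ and $x(\lambda(u'))=1$.
The \emph{indices of the probe} are $u$, $u'$ and those in the base of
$\lambda$. There are at most $d+1$ of them, and the long cycles through them
cease to be fresh. After every $2k$ probes a new batch begins. The procedure
stops when there is no further probe.

Let $b$ be the number of complete batches. Let $K$ be the number of
\emph{outer} cycles, that is, long cycles outside $Z$. The configuration is a
\emph{candidate} if
\begin{equation}
\label{e:cand}
K\le 4k(d+1)(b+1).
\end{equation}
For a class $O$, let $\mu(O)$ be the total mass of the candidates with
$x\in O$.

\begin{property}
\label{p:exist}
Every run of the experiment outputs between $1$ and $Q$ candidates, counted
with repetition. For $y\in O$ the mean of this number is $\mu(O)$. In
particular $1\le\mu(O)\le Q$.
\end{property}

The upper bound is the number of markings, and the mean follows from
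Property~\ref{p:mass}. For the lower bound, fix $g$ and the chosen labellings.
We show that if a marking with $|J|\le 2k(\ell-1)$ does not give a candidate,
then another marking has fewer than half as many outer cycles and fewer than
$2k$ additional lines. The empty marking has $K\le2^\ell$, and $K=0$ satisfies
(\ref{e:cand}). So we reach a candidate within $\ell$ steps.

We work in the labelled configuration $(\gamma,Z,J,x)$, with $g'=hgh^{-1}$,
and transport the new marking back by $h^{-1}$. The greedy procedure made
fewer than $2k(b+1)$ probes. As (\ref{e:cand}) fails, fewer than $K/2$ cycles
ceased to be fresh.

Let $J^*$ be the set of lines outside $J$ on which $x$ takes both values at
indices that are still fresh. The procedure has stopped, so all these lines
were used in the last, incomplete batch. Thus $|J^*|<2k$. By (\ref{e:out}) and
(iii), $J^*$ is $\gamma$-invariant. The union of its bases is then
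$\gamma$-invariant and has fewer than $2kd<\Lambda$ indices, so it contains no
long index. Hence $J'=J\cup J^*$ is admissible for $\gamma$ and for $g'$.

We claim that any two fresh indices $u,v\in V_s$ are twins with respect to
$J'$. Let $c\notin E_{J'}$. If $\ind(c)$ contains neither index, then
$(u\,v)c=c$. If it contains only $u$, say, then the line $\lambda$ through $c$
in direction $u$ is not in $J'$. So
$x(c)=x(\lambda(u))=x(\lambda(v))=x((u\,v)c)$. If it contains both, choose
$v'\notin\ind(c)$ in the cycle of $u$. We pass from $c$ to $(u\,v)c$ by
replacing $u$ by $v'$, then $v$ by $u$, and then $v'$ by $v$. Each step moves
between fresh indices on a line whose base contains a long index. Such a line
is not in $J'$, so no step changes the value.

Let $Z'_s$ be the twin class that contains the fresh indices of $V_s$, or the
empty set if there are none. A fresh cycle outside $Z$ is a cycle of $g'$. If
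a fresh cycle lies in $Z_s$, then $Z'_s\supseteq Z_s$. In either case $Z'_s$
contains a non-empty $g'$-invariant set. Since $g'$ permutes the twin classes,
$Z'_s$ is $g'$-invariant. So $(J',Z')$ is a marking of $(x,g')$.

Finally, we count the long cycles of $g'$ outside $Z'$. Those outside $Z$ are
cycles of $\gamma$ that ceased to be fresh. There are some in $Z_s$ only if
all $\lfloor|Z_s|/\Lambda\rfloor$ cycles of $\gamma$ in $Z_s$ ceased to be
fresh, and $g'$ has at most that many long cycles in $Z_s$. The total is
therefore less than $K/2$, as required.

\paragraph{Names.}
Round each factor of $W$ down to an integer power of $1+1/N$, and write the
product as $(1+1/N)^{-P}$. We call $P$ the \emph{level}. At most $N$ factors
differ from $1$, and each is at least $1/N$. So $P\le N^2\ell$, and the
\emph{weight} $w=(1+1/N)^{-P}/z$ lies between a third of the mass and the
mass.

Suppose an outer cycle has first index $u\in V_s$, and $Z_s$ is non-empty with
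first index $v$. Then $u$ and $v$ are not twins. The \emph{witness} of the
cycle is the first cell $c\notin E_J$ with $x(c)\ne x((u\,v)c)$.

The \emph{name} $\nu$ of a candidate consists of $\gamma$, $Z$, $J$, the
level, the witnesses and the sequence of probes. It determines the weight. From
now on we write a candidate as $(\nu,x)$.

We encode a name as $b$ \emph{blocks} $a_1,\ldots,a_b$ and a \emph{trailer}.
List the outer cycles with their endpoints and any witnesses. By
(\ref{e:cand}), we can cut this list, by a fixed rule, into $b+1$ pieces of at
most $4k(d+1)$ entries. Block $a_i$ contains the $i$th piece, the probes of
the $i$th batch, and the endpoints of the cycles through the indices of these
probes. This is $O(k)$ items of $O(\ell)$ bits, with constants that depend only
on $r$ and $d$. We choose $\alpha$ so that a block fits in $\beta$ bits. The
trailer contains the last piece, the incomplete batch, $J$, $P$, the sizes
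$|Z_s|$, and the number of short cycles of each length in each index set. It
fits in $\beta^*=O(\Lambda\ell+k\ell^2)=O(\rho\ell^3)$ bits.

\begin{property}
\label{p:list}
Given blocks, a trailer, a partial assignment $p$ and a number $D$, we can
list $D$ candidates with this name that extend $p$, or all of them if there are
fewer, in time $D\,T^{O(1)}$.
\end{property}

We first check the requirements that do not mention $x$. These are the format
of the encoding, condition (i), the admissibility of $J$, that the witnesses
lie outside $E_J$, the eligibility of the successive probes, and
(\ref{e:cand}). Each remaining requirement concerns only the core or only the
tag cells.

The requirements on the core are polynomially many affine equations over
$\mathrm{GF}(2)$. Condition (iii) is a set of equalities, as is the statement
that the indices of $Z_s$ are twins. A witness contributes one equation
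$x(c)+x((u\,v)c)=1$ and an equality for each earlier cell outside $E_J$. These
equations imply that $Z_s$ is a whole twin class, because the class that
contains it is $\gamma$-invariant and misses an index of every outer cycle. A
probe fixes two values and contributes an equality for each earlier eligible
pair. Stopping contributes an equality for each pair that is eligible at the
end. By (\ref{e:out}), all the cells involved are in the core. We add the
values fixed by $p$ and use Gaussian elimination.

The tag cells must satisfy (iv), have level $P$ and agree with $p$. We go
through the index sets and their orbits of tags in order, choosing each
$m_\Omega$. We need to remember only the current orbit, the number of indices
filled and the level so far. There are at most $2^{2k\ell}$ tags for each
index set. So the valid assignments to the tag cells correspond bijectively to
the paths between two nodes of an acyclic graph of size $T^{O(1)}$. We list
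these paths and combine them with the solutions on the core.

\begin{property}
\label{p:core}
At most $Q$ candidates in one class have the same name and the same values on
the core.
\end{property}

Fix $y$ in the class and write $x=hy$. There are at most $(dN)^{2k\ell}\le Q$
possibilities for the tuple $(h^{-1}\lambda)_{\lambda\in J}$. Let $I$ be the
union of the bases of $J$, and extend the definition of tags to all indices
outside $I$. The tuple and $y$ determine the multiset of the tags on
$V_s\setminus I$. The tags on $V_s\setminus(I\cup Z)$ are read from the core.
By subtraction we obtain the multiset of the tags on $Z_s$, and (iv) determines
their order.

\paragraph{Placing the candidates.}
Call a sequence of blocks \emph{well formed} if the following conditions hold.
The cycles listed for its probes are intervals of index sets, are pairwise
equal or disjoint, and cover the indices of the probes. Each block has $2k$
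probes on distinct lines. In each probe $(\lambda,u,u')$, the indices $u$ and
$u'$ are distinct members of the domain of $\lambda$, and they lie in long
cycles that contain no index of an earlier probe. These conditions are easy to
check, and every prefix of the blocks of a name satisfies them. A well formed
sequence tells us how $\gamma$ acts on the listed cycles.

For each block of such a sequence we choose a set
$S\subseteq\{0,\ldots,\Lambda-1\}$ of $L$ \emph{shifts}. We require that
$\gamma^jv\ne\gamma^{j'}v'$ whenever $j,j'\in S$ are distinct,
$(\lambda,u,u')$ is a probe of the block, $v\in\{u,u'\}$, and $v'$ is an index
of that probe. Since $v$ is long, each chosen shift excludes at most
$2k\cdot2\cdot2(d+1)=\Lambda/L$ values. So we can build $S$ by repeatedly
taking the least value not excluded. The \emph{copies} of a probe are the
triples $(\gamma^j\lambda,\gamma^ju,\gamma^ju')$ for $j\in S$.

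\begin{gadget}
To each well formed sequence we attach a partial injection $\pi$ from $V$ to
$V$ that preserves the index sets. We call its images \emph{positions}. The
empty sequence has the empty map. A longer sequence extends the map of its
longest proper prefix by processing the copies of its last block, probe by
probe. For a copy $(\lambda,u,u')$, first send the unplaced indices of the base
to the least unused positions. Then send $u$ and $u'$, in turn, to random
unused positions.

A choice among $m$ positions is made by reducing a number of $\ell+4$ random
bits modulo $m$. The bits for the last block are the value of a $4N$-wise
independent function at the whole sequence. For a name $\nu$, extend the map of
its blocks to $\pi_\nu\in G$ by placing the remaining indices in increasing
order.
\end{gadget}

The indices $u,u'$ of a copy are unplaced when their turn comes. Indeed, their
cycles contain no index of a copy of an earlier probe, and the choice of $S$
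separates them from the other copies of the same probe. Each probe uses a new
long cycle, so there are at most $rn/\Lambda$ probes. The number of indices
placed by copies is therefore at most
\begin{equation}
\label{e:half}
\frac{rn}{\Lambda}(d+1)L=\frac{rn}{8k}\le\frac{n}{2\rho}\le\frac{|V_s|}{2}
\qquad\mbox{for every }s .
\end{equation}

Let $p$ be a partial assignment. A copy $(\lambda,u,u')$ \emph{passes} if $p$
allows the value $0$ in the cell $\pi(\lambda(u))$ and the value $1$ in the
cell $\pi(\lambda(u'))$. A well formed sequence is \emph{live} for $p$ if all
its copies pass. Prefixes of live sequences are live.

\begin{property}
\label{p:live}
If $(\nu,x)$ is a candidate and $\pi_\nu x$ extends $p$, then the sequence of
blocks of $\nu$ is live for $p$.
\end{property}

By (\ref{e:out}) and (iii), $x$ has the same two values on each copy as on the
probe itself. These values are $0$ and $1$.

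\begin{property}
\label{p:few}
Except with probability $2^{-2N}$, every partial assignment with at most $t$
free cells has at most $4N$ live sequences.
\end{property}

Fix such a $p$. Call a line along $V_s$ \emph{heavy} if more than $|V_s|/8$ of
its cells are free, and \emph{light} otherwise. Each free cell is on at most
$d$ lines. So there are at most $8\rho dt/n\le k$ heavy lines.

Consider a copy $(\lambda,u,u')$ just after its base has been placed. The line
$\pi\lambda$ is now determined. Suppose that it is light. Let $m$ be the number
of unused positions in its index set. By (\ref{e:half}),
$m\ge|V_s|/2\ge\Lambda/2\ge9$. Suppose $p$ allows $0$ on this line at $m_0$ of
these positions, and allows $1$ at $m_1$ of them. Then
$m_0+m_1\le m+|V_s|/8\le5m/4$. Each random choice gives a position at most
$17/16$ times its uniform probability. So, whatever happened before, the copy
passes with probability at most
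\[
\left(\frac{17}{16}\right)^2\frac{m_0m_1}{m(m-1)}
\le\left(\frac{17}{16}\right)^2\cdot\frac{25}{64}\cdot\frac98<\frac12 .
\]

For each shift $j$, the $2k$ lines $\gamma^j\lambda$ of a block are distinct.
So are their images, because $\pi$ extends to a member of $G$. At least $k$ of
these images are light. Thus, in every outcome, at least $kL$ copies of the
block land on light lines. Consider the quantity that is $2^i$ after $i$ light
copies if all copies so far have passed, and $0$ otherwise. Its conditional
expectation never increases. Hence, given any placement of the earlier blocks,
all copies of a block pass with probability at most
$2^{-kL}\le2^{-\beta-3}$.

If there are more than $4N$ live sequences, then there is a tree consisting of
the empty sequence and exactly $M=4N$ other live sequences, closed under
prefixes. There are at most $4^M2^{\beta M}$ possible trees, since each is
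described by its shape and a block on each edge. For a given tree, the random
bits at its $M$ non-empty sequences are independent. Exposing them in order of
length shows that all are live with probability at most $2^{-(\beta+3)M}$. So
$p$ has too many live sequences with probability at most $2^{-4N}$. There are
at most $3^N$ partial assignments, which proves the property.

\paragraph{Discarding candidates.}
The mass $\mu(O)$ varies between classes, so we estimate it. Draw one random
string, to be shared by all assignments. For an assignment $x$ in a class $O$,
use this string to run the experiment on $x$ independently $\Theta(NQ^3)$
times. Let $\tilde\mu(x)$ be the average number of candidates output. This
takes time $T^{O(1)}$, including the computation of $\Aut(x)$. We use enough
bits that each run is within statistical distance $1/(4Q)$ of the exact
experiment, which changes the mean by at most $1/4$.

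By Property~\ref{p:exist}, we always have $1\le\tilde\mu(x)\le Q$. By
Hoeffding's inequality, $|\tilde\mu(x)-\mu(O)|\le1/2$ except with probability
$2^{-3N}/Q$. Say that the estimates are \emph{accurate} if
$\mu(O)/2\le\tilde\mu(x)\le2\mu(O)$ for every class $O$ and every $x\in O$.
They are accurate except with probability $2^{-2N}$. In addition,
\begin{equation}
\label{e:inv}
\Ex[1/\tilde\mu(x)]\le 2/\mu(O)+1/Q\le3/\mu(O).
\end{equation}

\begin{gadget}
Let $D=4Q^2(\beta^*+10N)$. For a candidate $(\nu,x)$ of weight $w$, let $q$ be
the least power of two that is at least $\min(1,Qw)$. Let $\theta$ be the
greatest power of two that is at most $w/(q\tilde\mu(x))$. A \emph{filter}
keeps the candidate if it passes two independent tests.
\begin{enumerate}
\item The core of $x$ satisfies $\log_2(1/q)$ uniformly random affine
equations. Their coefficients are the value of a pairwise independent function
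at $\nu$.
\item The value of a $D$-wise independent function at $(\nu,x)$ begins with
$\log_2(1/\theta)$ zeros.
\end{enumerate}
\end{gadget}

Since $w\le q<2Qw$, we have $1/(4Q^2)<\theta\le1$. If $q<1$, then $q\ge Qw$
and so $\theta\le1/Q$. Given the estimates, the candidate is kept with
probability $q\theta$. This lies between $w/(2\tilde\mu(x))$ and
$w/\tilde\mu(x)$.

\begin{property}
\label{p:filter}
Let $Y$ be the number of candidates in a class $O$ that a filter keeps. Then
$\Ex[Y]\le3$. Given any accurate estimates, $Y>0$ with probability at least
$1/25$.
\end{property}

The weights of the candidates in $O$ sum to between $\mu(O)/3$ and $\mu(O)$.
The first claim follows from (\ref{e:inv}). Now fix accurate estimates, so that
$\Ex[Y]\ge1/12$. Two distinct candidates are kept independently if their names
differ. The same is true if their cores differ, because a random affine map
takes independent values at two distinct points. It is also true if they share
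a name with $q=1$. In the remaining case they share a name and a core, and
$q<1$. Given that one is kept, the other is then kept with probability at most
$1/Q$. By Property~\ref{p:core}, each candidate has at most $Q$ such partners.
Hence $\Ex[Y^2]\le\Ex[Y]^2+2\Ex[Y]$, and
\[
\Pr[Y>0]\ge\frac{\Ex[Y]^2}{\Ex[Y^2]}\ge\frac{\Ex[Y]}{\Ex[Y]+2}\ge\frac1{25}.
\]

\paragraph{Complete construction.}
Draw, independently, the first gadget, the second gadget, the string for the
estimates, and $60N$ filters. This takes time $T^{O(1)}$. Define
\[
\Phi=\Phi_0\cup\{\pi_\nu x\mid(\nu,x)\mbox{ is a candidate kept by some filter}\}.
\]
The assignment $\pi_\nu x$ is in the class of $x$. By Properties~\ref{p:free}
and~\ref{p:filter}, each class contains at most $3N+180N$ solutions of $\Phi$
in expectation. This proves (a).

Given accurate estimates, a class is missed by all the filters with probability
at most $(24/25)^{60N}\le2^{-3N}$. There are at most $2^N$ classes. So $\Phi$
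is then sound except with probability $2^{-2N}$.

It remains to test whether a partial assignment $p$ extends to a solution. If
$p$ has more than $t$ free cells, we answer yes, as Property~\ref{p:free}
allows. Otherwise we proceed as follows.
\begin{enumerate}
\item Test the $3N$ systems of $\Phi_0$ by Gaussian elimination.
\item Find the live sequences. Start from the empty sequence, and try all
$2^\beta$ extensions of each live sequence. Give up if more than $4N$ live
sequences are found.
\item For each live sequence, each of the $2^{\beta^*}$ trailers and each
filter, let $\nu$ be the resulting name, if it is one. List up to $D$
candidates $(\nu,x)$ that pass the first test and for which $\pi_\nu x$
extends $p$. To do so, apply Property~\ref{p:list} to $\pi_\nu^{-1}p$, adding
the equations of the first test to those on the core.
\item Answer yes iff step 1 succeeded or a listed candidate passes the second
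test of its filter.
\end{enumerate}
This takes time $T^{O(1)}$. A positive answer in step 4 exhibits a solution.

Suppose that the conclusion of Property~\ref{p:few} holds, so that we never
give up. By Property~\ref{p:live}, step 3 considers every name that could
supply a solution. A negative answer can therefore be wrong only if some list
has $D$ members and none passes the second test. The lists and the values
$\theta$ do not depend on the random functions of the second tests. So this
happens to a given list with probability at most
$(1-1/(4Q^2))^D\le e^{-\beta^*-10N}$. Over all partial assignments there are at
most $3^N\cdot4N\cdot2^{\beta^*}\cdot60N$ lists. The probability that any of
them is bad is at most $2^{-2N}$.

We have excluded five events: the failure of Property~\ref{p:free}, the failure
of Property~\ref{p:few}, inaccurate estimates, a missed class, and a bad list.
Their total probability is at most $5\cdot2^{-2N}\le2^{-N}$. This proves (b).
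\myqed

\medskip
Suppose that a problem has this symmetry and that its solutions form $S$
classes. Posting $\Phi$ then leaves $O(NS)$ solutions in expectation, however
unusual these classes are. The running time is quasi-polynomial whenever the
aspect ratio is polylogarithmic. For more elongated models, the same
construction gives a weaker bound.

\begin{theorem}
For fixed $r$ and $d$, and 0/1 matrix models of any aspect ratio,
Theorem~\ref{t:main} also holds with both time bounds replaced by
$2^{O(n^{1/3}\log N+\log^3N)}$.
\end{theorem}
\myproof
Let $m=\lceil\min(n,n^{2/3}\ell^2)\rceil$ and use $n/m$ in place of $\rho$.
Declare every cycle in an index set of size less than $m$ to be short. All
probes then run along index sets of size at least $m$. We need (\ref{e:half})
and the count of heavy lines only for these index sets, and there both remain
valid. The trailer now also records the cycle types on the smaller index sets.
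An integer below $m$ has $2^{O(\sqrt m)}$ partitions, so this adds
$O(\sqrt m)$ bits. Nothing else changes. The time is
$2^{O((n/m)\ell^3+\sqrt m)}$, which is the stated bound.
\myqed

\section{Conclusions}

The NP-hardness of propagating $\DLex$ does not mean that row and column
symmetry needs exponential time to prune. In square 0/1 matrix models of fixed
dimension, a random constraint leaves in each class an expected number of
solutions that is linear in the number of variables. With overwhelming
probability it is sound and can be propagated completely in quasi-polynomial
time. Our proof does not settle whether the same running time is possible with
a bound on all classes simultaneously, with domain consistency over larger
domains, or with an arbitrary aspect ratio.

\end{document}
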